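\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{fact}
\declaretheorem[numberlike=theorem]{definition}

\newcommand{\CCC}{Constrained Correlation Clustering}
\newcommand{\XC}{\mathcal{C}}
\newcommand{\XO}{\mathcal{O}}
\newcommand{\XL}{\mathcal{L}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{\Large Constrained Correlation Clustering: A Short Proof via Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
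\maketitle

\begin{abstract}
\CCC{} asks for a partition of a complete signed graph that obeys given must-link and
cannot-link constraints and, subject to them, disagrees with as few signs as possible.
Azizeddin, Kipouridis and Varma proved that it has a $(\frac{16}{7}-\gamma)$-approximation
for a constant $\gamma>0$. Cao and Xu then lowered the factor to $2+\varepsilon$.
Both proofs are long.

We give a short, self-contained proof of the bound $2+\varepsilon$, and hence of the bound
$\frac{16}{7}-\gamma$, with a deterministic algorithm. We first reweight the edges using a
fractional vertex cover of minimum Euclidean norm. Under the new weights, local search
satisfies the cannot-link constraints without ever checking them, and a local optimum costs at
most twice the constrained optimum. To find improving moves, we subtract from their gain a
sampled penalty that makes it concave. The proof uses no LP hierarchy, no preclustering and no
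analysis of triangles.
\end{abstract}

\section{Introduction}

Many data sets offer little more than a verdict, for each pair of items, on whether the two
look alike. Correlation Clustering, due to Bansal, Blum and Chawla~\cite{BBC}, turns such
verdicts into a partition. Every pair of nodes carries a plus or a minus sign. A partition pays
one unit for each plus pair that it separates and one for each minus pair that it keeps
together, and we want to pay as little as possible.

Some verdicts may be known with certainty. For this situation van Zuylen and
Williamson~\cite{vZW} defined \emph{\CCC}, where the input also lists \emph{must-link} pairs,
which have to share a cluster, and \emph{cannot-link} pairs, which may not. This paper gives a
simple way to approximate that problem.

\subsection{Previous Results}

Without constraints, rounding the standard LP gives a factor of $2.06$~\cite{CMSY}. Stronger
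relaxations brought the factor down to $1.994+\varepsilon$~\cite{CLN} and
$1.485+\varepsilon$~\cite{CCL}, and recent preprints reach $1.3865+\varepsilon$~\cite{GS} and
slightly less than $\frac43$~\cite{AK}.

With constraints, the factor $3$ of~\cite{vZW} stood for a long time, while later work improved
the running time~\cite{FKKT,Veldt26}. The main theorem of Azizeddin, Kipouridis and
Varma~\cite{AKV} is that a $(\frac{16}{7}-\gamma)$-approximation exists for some constant
$\gamma>0$; their proof takes $\gamma=10^{-6}$. Cao and Xu~\cite{CX} subsequently obtained a
randomized $(2+\varepsilon)$-approximation in time $(n/\varepsilon)^{O(1/\varepsilon^2)}$.
Every constant factor below $2$ is hard under the Unique Games Conjecture, as was shown
independently in~\cite{AKV,CXhard,Adriaens}.

\subsection{Our Contribution and Techniques}

We prove the following theorem.

\begin{restatable}{theorem}{mainTheorem}\label{thm:main}
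For every constant $\varepsilon\in(0,1]$, \CCC{} has a deterministic
$(2+\varepsilon)$-approximation that runs in time $n^{O(1/\varepsilon^2)}$. In particular, it
has a polynomial-time $(\frac{16}{7}-\gamma)$-approximation with $\gamma=\frac1{28}$.
\end{restatable}

The factor $2+\varepsilon$ is due to Cao and Xu. Our contribution is the proof, which also
removes the randomness. It has three steps.

\paragraph{Replacing cannot-links by weights}
If $uv$ is a cannot-link pair and $ut,vt$ are plus edges, then every feasible clustering cuts
one of these two edges. We lower the weights of such conflicting edges so that the two weights
sum to at most zero. Then no set of nodes attracts both $u$ and $v$, and local search separates
them of its own accord. The amounts come from a minimum-norm fractional vertex cover of the
conflicts. Its Lagrange multipliers charge the weight removed inside the optimal clusters to the
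edges that the optimum cuts.

\paragraph{Local search}
We use the move of Cohen-Addad, Lolck, Pilipczuk, Thorup, Yan and Zhang~\cite{CLPTYZ}: take a
set of nodes out of their clusters and make it a new cluster. By summing over the clusters of an
optimal solution, they showed that a local optimum of the unconstrained problem is a
$2$-approximation. We show that their argument has enough slack to pay for the reweighting, so
the factor is still $2$.

\paragraph{Finding a move}
The gain of a move is a quadratic function of the indicator vector $z$ of the set. Its Hessian
$M$ may be indefinite, but $M\preceq \frac{1}{2\mu}M^2+\frac{\mu}{2}I$ for every $\mu>0$. The
gain therefore becomes concave once we subtract suitable multiples of $\|Mz-b\|^2$ and
$\|z-a\|^2$, whatever the vectors $a$ and $b$ are. A constant number of nodes sampled from an
optimal cluster supply vectors $a,b$ for which this penalty is small at that cluster.

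\paragraph{Comparison with earlier proofs}
\begin{itemize}
\item \emph{Pivoting.} The proof in~\cite{AKV} rounds six levels of the Sherali--Adams
hierarchy with tailored rounding functions. It bounds each sign pattern of a triangle by case
analysis and calculus, and then applies Tur\'an's theorem to get below $\frac{16}{7}$. Here the
corresponding case analysis is a table of eight entries about a single edge.
\item \emph{Repulsion.} The proof in~\cite{CX} eliminates must-links by a random expansion,
preclusters with the help of an expansion lemma, samples from the bounded sub-cluster LP by
repeated conditioning, and splits the sampled sets into feasible clusters. This takes about
twenty pages. We share with it the use of intermediate sets that may contain cannot-link pairs,
but we need none of these four stages.
\item \emph{Local search.} Access to near-optimal \emph{feasible} clusters would give a factor
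below $2$~\cite{KKV}, which is why~\cite{AKV} regards local search as blocked by the lower
bound. We avoid this obstacle because our search for a set ignores the cannot-links. For the
unconstrained problem, improving sets were found by preclustering and sampling
in~\cite{CLPTYZ}. Garc\'ia-Soriano and Schohn~\cite{GS} find them deterministically and without
preclustering; they distinguish three cost regimes and use localization and weak regularity.
Our penalty treats all clusters in one way and accommodates must-links directly.
\end{itemize}

\paragraph{Summing up}
The whole proof consists of five short lemmas, and its only outside tool is convex quadratic
programming. We do not obtain a practical algorithm. Our constants are not optimized, and for
$\varepsilon=\frac14$ the exponent of $n$ exceeds $10^4$, whereas~\cite{AKV} solves one LP with
$O(n^6)$ variables.

\subsection{Related Work}

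Our conflicts are a special case of the dangerous pairs of Fischer, Kipouridis, Klausen and
Thorup~\cite{FKKT}. Viewing pairs of edges as a vertex cover instance is familiar from strong
triadic closure and Cluster Deletion~\cite{ST,Veldt22}. Minimum-norm solutions are a classical
way to balance a fractional solution, as in Fujishige's lexicographically optimal
bases~\cite{Fujishige}. Enumerating small samples in order to estimate the gradient of a
quadratic objective goes back to Arora, Karger and Karpinski~\cite{AKK}, and our Euclidean
estimate is Maurey's empirical method (see~\cite{Barman}). Hammer and Rubin~\cite{HR} made
$0$--$1$ quadratic programs convex by adding quadratic terms.

\subsection{Organization}

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:weights} constructs the weights.
Section~\ref{sec:framework} describes the local search and explains the factor $2$.
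Section~\ref{sec:approx} shows how to find the moves and proves Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelims}

Let $V$ be a set of $n\ge2$ nodes whose unordered pairs, also called edges, are divided into
plus edges $E^+$ and minus edges $E^-$. A \emph{clustering} $\XC$ is a partition of $V$. It
\emph{joins} the edge $uv$ if $u$ and $v$ lie in one part, and \emph{cuts} it otherwise. It
\emph{violates} the plus edges that it cuts and the minus edges that it joins. The number of
violated edges is $\cost(\XC)$.

\begin{definition}[\CCC]
An instance consists of $(V,E^+\uplus E^-)$, a set $F$ of \emph{friendly} (must-link) pairs and
a set $H$ of \emph{hostile} (cannot-link) pairs. A clustering is \emph{feasible} if it joins all
of $F$ and cuts all of $H$. The task is to find a feasible clustering of minimum cost. We write
$\OPT$ for that cost.
\end{definition}

The connected components of $(V,F)$ are the \emph{supernodes}. A feasible clustering exists
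exactly when no supernode contains a hostile pair, and we assume that this is so. We normalize
the instance in the usual way~\cite{vZW,AKV}. First, declare all pairs inside a supernode
friendly, and whenever one pair between two supernodes is hostile, declare all pairs between them
hostile. The feasible clusterings stay the same. Second, change signs so that $F\subseteq E^+$
and $H\subseteq E^-$. This lowers the cost of all feasible clusterings by the same amount
$\kappa\ge0$. It is harmless, since for $\alpha\ge1$ the inequality
$\cost(\XC)-\kappa\le\alpha(\OPT-\kappa)$ implies $\cost(\XC)\le\alpha\,\OPT$.

We write $\one_S\in\{0,1\}^V$ for the indicator vector of $S\subseteq V$, $\one$ for $\one_V$,
and $\|\cdot\|$ for the Euclidean norm.

\paragraph{Convex quadratic programs:}
We use the Karush--Kuhn--Tucker conditions, which hold at every optimum of a convex quadratic
program with linear constraints, and the following result.

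\begin{fact}[Kozlov, Tarasov and Khachiyan~\cite{KTK}]\label{fact:qp}
Suppose that a convex quadratic function with rational coefficients attains its minimum on a
polyhedron given by rational linear constraints. Then an exact rational minimizer can be
computed deterministically in time polynomial in the bit length of the input.
\end{fact}

\section{Weights for the Hostile Constraints}\label{sec:weights}

Two plus edges $ut$ and $vt$ \emph{conflict} if $uv\in H$. No feasible clustering joins two
conflicting edges. A friendly edge is in no conflict, because $ut\in F$ and $uv\in H$ imply
$vt\in H\subseteq E^-$. The next lemma determines how much weight each plus edge loses.

\begin{lemma}\label{lem:discount}
We can compute in polynomial time numbers $h_e\in[0,2]$ for $e\in E^+$, with $h_e=0$ for
$e\in F$, such that:
\begin{itemize}
\item[(i)] $h_e+h_f\ge2$ whenever $e$ and $f$ conflict;
\item[(ii)] if $J$ is the set of plus edges joined by a feasible clustering, then
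\[
\sum_{e\in J}h_e\;\le\sum_{f\in E^+\setminus J}\min\{1,2h_f\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Use Fact~\ref{fact:qp} to find the vector $x\in\mathbb{R}^{E^+}$ that minimizes
$\frac12\|x\|^2$ subject to $x_e+x_f\ge1$ for all conflicting $e,f$. The Karush--Kuhn--Tucker
conditions give multipliers $\lambda_{ef}=\lambda_{fe}\ge0$, equal to zero unless $e$ and $f$
conflict, such that
\[
x_e=\sum_f\lambda_{ef}\quad\text{for all }e,
\qquad\text{and}\qquad
x_e+x_f=1\quad\text{whenever }\lambda_{ef}>0 .
\]
If $\lambda_{ef}>0$, then $x_e$ and $x_f$ are positive and sum to $1$. Hence $0\le x_e<1$ for
every $e$, and $x_e=0$ if $e$ is in no conflict. Define
\[
\rho_e=\frac{x_e}{1-x_e},\qquad h_e=\min\{2,\rho_e\}.
\]

(i) If $e$ and $f$ conflict, then $x_e\ge1-x_f$ and $x_f\ge1-x_e$, so $\rho_e\rho_f\ge1$. Thus
$\rho_e+\rho_f\ge2$, and this remains true when both terms are capped at $2$.

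(ii) If $\lambda_{ef}>0$, then $\rho_e=x_e/x_f$ and $\rho_f=x_f/x_e$, so
\[
\frac{h_e}{x_e}=\min\Bigl\{\frac2{x_e},\frac1{x_f}\Bigr\}
=\frac{\min\{2\rho_f,1\}}{x_f}=\frac{\min\{1,2h_f\}}{x_f}.
\]
Let every $e\in J$ send the amount $\lambda_{ef}h_e/x_e$ to every $f$ with $\lambda_{ef}>0$.
Then $e$ sends exactly $h_e$ in total (if $x_e=0$, it sends nothing and $h_e=0$). Every
recipient $f$ conflicts with an edge of $J$, so it lies in $E^+\setminus J$. By the identity
above and $\sum_e\lambda_{ef}=x_f$, it receives at most $\min\{1,2h_f\}$.
\end{proof}

We now fix the \emph{weights}
\[
w_e=1-h_e\quad(e\in E^+),\qquad\qquad w_e=-1\quad(e\in E^-).
\]
They lie in $[-1,1]$, equal $1$ on $F$ and equal $-1$ on $H$. Moreover,
\begin{equation}\label{eq:hostile}
w_{ut}+w_{vt}\le0\qquad\text{for all }uv\in H\text{ and }t\notin\{u,v\}.
\end{equation}
Indeed, either one of $ut,vt$ is a minus edge and has weight $-1$, or the two edges conflict and
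Lemma~\ref{lem:discount}(i) applies.

\section{\texorpdfstring{Algorithmic Framework and the Factor $2$}{Algorithmic Framework and the Factor 2}}
\label{sec:framework}

The \emph{score} of a clustering is the total weight of the edges that it joins. To
\emph{insert} a set $S\subseteq V$ into $\XC$ is to remove the nodes of $S$ from their clusters
and add $S$ as a new cluster, discarding empty sets. We write $\gain_\XC(S)$ for the resulting
change in score.

Algorithm~\ref{alg:search} inserts sets for as long as the score rises noticeably. It takes an
integer parameter $k\ge10$ and draws its moves from a list $\XL(\XC)$. We specify the list in
Section~\ref{sec:approx}. For now, all that matters is that its members are unions of supernodes.

\begin{algorithm}[ht]
\caption{Local search with modified weights}\label{alg:search}
\KwIn{A normalized instance $(V,E^+\uplus E^-,F,H)$ and an integer $k\ge10$}
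\KwOut{A feasible clustering}
Compute the weights $w$ of Section~\ref{sec:weights}\;
$\XC\gets$ the partition of $V$ into supernodes\;
\While{some $S$ that is a supernode or a member of $\XL(\XC)$ has $\gain_\XC(S)>\frac1{kn}$}{
  Insert $S$ into $\XC$\;
}
\Return{$\XC$}\;
\end{algorithm}

The intermediate clusterings may join hostile pairs, but the last one does not.

\begin{lemma}\label{lem:feasible}
Algorithm~\ref{alg:search} never splits a supernode, makes at most $kn^3$ insertions, and returns
a feasible clustering.
\end{lemma}

\begin{proof}
Only unions of supernodes are inserted, which gives the first claim. The score stays in
$[-n^2/2,n^2/2]$ and each insertion raises it by more than $\frac1{kn}$, which gives the second.

Suppose that a cluster $C$ of the output contains a hostile pair, with endpoints in the
supernodes $U$ and $U'$. All pairs between $U$ and $U'$ are then hostile. Let
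$R=C\setminus(U\cup U')$, and write $w(X,Y)$ for the total weight between disjoint sets $X$ and
$Y$. Summing \eqref{eq:hostile} over $u\in U$, $v\in U'$ and $t\in R$ gives
\[
|U'|\,w(U,R)+|U|\,w(U',R)\le0 .
\]
By symmetry we may assume $w(U,R)\le0$. Then $\gain_\XC(U)=-w(U,R)-w(U,U')\ge|U||U'|\ge1$, so the
algorithm would not have stopped.
\end{proof}

\paragraph{Analysis}
Following~\cite{CLPTYZ}, we consider inserting each optimal cluster on its own and add up the
gains. In the next lemma, costs refer to the signs and gains refer to the weights.

\begin{lemma}\label{lem:two}
For every clustering $\XC$ and every feasible clustering $\XO$,
\[
\cost(\XC)\le2\,\cost(\XO)+\sum_{C\in\XO}\gain_\XC(C).
\]
\end{lemma}

\begin{proof}
An edge $e$ joined only by $\XO$ becomes joined in exactly one of the insertions, so it
contributes $w_e$ to the sum of gains. An edge joined only by $\XC$ becomes cut in exactly two of
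them, one for each endpoint, so it contributes $-2w_e$. No other edge is affected by any of the
insertions. The contribution of an edge $e$ to
$\cost(\XC)-2\,\cost(\XO)-\sum_{C\in\XO}\gain_\XC(C)$ is therefore as follows.
\[
\begin{array}{c|cccc}
\text{joined by}&\text{both}&\XO\text{ only}&\XC\text{ only}&\text{neither}\\ \hline
e\in E^+&0&h_e&-2h_e&-1\\
e\in E^-&-1&-1&-1&0
\end{array}
\]
Let $J$ be the set of plus edges joined by $\XO$. The contributions add up to at most
$\sum_{e\in J}h_e-\sum_{f\in E^+\setminus J}\min\{1,2h_f\}$, which is at most zero by
Lemma~\ref{lem:discount}(ii).
\end{proof}

\section{\texorpdfstring{$2+\varepsilon$ Approximation}{2+epsilon Approximation}}\label{sec:approx}

By Lemma~\ref{lem:two}, it remains to build a short list that contains, for each optimal cluster
$C$, a set whose gain is almost as large as that of $C$. Throughout this section, $\XC$ is a
clustering that splits no supernode.

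\subsection{Constructing the List}

For $u,v\in V$, let $A_{uv}=1$ if $u$ and $v$ lie in the same cluster of $\XC$, and $A_{uv}=0$
otherwise. In particular $A_{uu}=1$. We also set $w_{uu}=1$. For $z\in\mathbb{R}^V$ define
\[
g(z)=\frac12\sum_{(u,v)\in V\times V}w_{uv}\bigl(z_uz_v+A_{uv}(1-z_u)(1-z_v)-A_{uv}\bigr).
\]
After $S$ is inserted, two nodes are together exactly when both are in $S$, or neither is in $S$
and they were together before. Hence $g(\one_S)=\gain_\XC(S)$; the terms with $u=v$ vanish at
$\one_S$. The Hessian of $g$ is the symmetric matrix $M$ with entries
\[
M_{uv}=w_{uv}(1+A_{uv})\in[-2,2].
\]
Note that $M_{uv}=2$ whenever $u$ and $v$ lie in the same supernode. We write
$M_p\in\mathbb{R}^V$ for the column of $M$ indexed by $p$.

For an integer $s\ge1$ and a vector $r\in\mathbb{R}^V$, define the nonnegative \emph{penalty}
\[
P_{s,r}(z)=\frac1{12}\Bigl(\frac ks\,\|Mz-sr\|^2+\frac sk\,\|3z-\one-r\|^2\Bigr).
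\]
To see where it comes from, consider a cluster $C$ of $\XC$ that has weight $1$ on all inner
edges and weight $-1$ on all outgoing edges. Every column $M_p$ with $p\in C$ then equals
$3\one_C-\one$, and the penalty vanishes at $z=\one_C$ when $s=|C|$ and $r$ is any of these
columns. For an arbitrary set $C$, we measure the deviation from this ideal case by
\[
D(C)=\sum_{p\in C}\|M_p-(3\one_C-\one)\|^2 .
\]

Algorithm~\ref{alg:list} maximizes the penalized gain over the polytope
\[
K=\{z\in[0,1]^V: z_u=z_v\text{ for all }uv\in F\}.
\]

\begin{algorithm}[ht]
\caption{The list $\XL(\XC)$}\label{alg:list}
\ForEach{$s\in\{1,\dots,n\}$ and $(p_1,\dots,p_{k^2})\in V^{k^2}$}{
  $r\gets\frac1{k^2}\sum_{i}M_{p_i}$\;
  $z\gets$ a maximizer of $g-P_{s,r}$ over $K$\;
  \ForEach{supernode $U$}{
    Set the common value of $z$ on $U$ to $0$ or to $1$, whichever makes $g(z)$ larger\;
  }
  Add $\{v\in V:z_v=1\}$ to $\XL(\XC)$\;
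}
\end{algorithm}

\begin{lemma}\label{lem:list}
Algorithm~\ref{alg:list} runs in time $n^{O(k^2)}$. For every nonempty union of supernodes $C$,
some $S\in\XL(\XC)$ satisfies
\[
\gain_\XC(S)\ge\gain_\XC(C)-\frac{D(C)}{6k}.
\]
\end{lemma}

\begin{proof}
The Hessian of $g-P_{s,r}$ is
\[
M-\frac k{6s}M^2-\frac{3s}{2k}I=-\frac k{6s}\Bigl(M-\frac{3s}kI\Bigr)^2,
\]
which is negative semidefinite because $M$ is symmetric. So $g-P_{s,r}$ is concave, and by
Fact~\ref{fact:qp} each of the $n^{k^2+1}$ maximizations takes polynomial time.

As a function of the common value of $z$ on a supernode $U$, the function $g$ has second
derivative $\sum_{u,v\in U}M_{uv}>0$. Its maximum on $[0,1]$ is therefore at an endpoint, and the
inner loop never decreases $g$. Let $c=\one_C$, which lies in $K$. In any iteration of the outer
loop, the maximizer $z$ and the set $S$ obtained from it satisfy
\[
\gain_\XC(S)\ge g(z)\ge g(z)-P_{s,r}(z)\ge g(c)-P_{s,r}(c)=\gain_\XC(C)-P_{s,r}(c).
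\]

It remains to show that $P_{s,r}(c)\le D(C)/(6k)$ in some iteration. Take $s=|C|$, and draw
$p_1,\dots,p_{k^2}$ independently and uniformly from $C$. Each $M_{p_i}$ has mean $Mc/s$, and its
expected squared distance from $3c-\one$ is $D(C)/s$. Its expected squared distance from its own
mean is no larger. Using independence for the first inequality below, and convexity of
$\|\cdot\|^2$ for the second, we get
\[
\E\,\|Mc-sr\|^2\le s^2\cdot\frac1{k^2}\cdot\frac{D(C)}s,
\qquad\qquad
\E\,\|3c-\one-r\|^2\le\frac{D(C)}s .
\]
Hence $\E\,P_{s,r}(c)\le\frac1{12}\bigl(\frac{D(C)}k+\frac{D(C)}k\bigr)=\frac{D(C)}{6k}$. Some
tuple does at least as well as the expectation, and the algorithm tries every tuple.
\end{proof}

\subsection{Upper Bounding the Total Error}

\begin{lemma}\label{lem:error}
For every feasible clustering $\XO$,
\[
\sum_{C\in\XO}D(C)\le48\bigl(\cost(\XC)+\cost(\XO)\bigr).
\]
\end{lemma}

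\begin{proof}
Let $m_e=2$ if $\XO$ joins $e$, and $m_e=-1$ otherwise. Since $M_{pp}=2$, the diagonal entries
contribute nothing, and the left-hand side equals $2\sum_e(M_e-m_e)^2$. There are three kinds of
edges.
\begin{itemize}
\item An edge violated by $\XC$ or by $\XO$ has $(M_e-m_e)^2\le16$. There are at most
$\cost(\XC)+\cost(\XO)$ such edges.
\item A minus edge cut by both clusterings has $M_e=m_e=-1$.
\item A plus edge joined by both clusterings has $(M_e-m_e)^2=4h_e^2\le8h_e$. By
Lemma~\ref{lem:discount}(ii), the values $h_e$ of these edges sum to at most the number of plus
edges cut by $\XO$, and thus to at most $\cost(\XO)$.
\end{itemize}
The total is at most $32(\cost(\XC)+\cost(\XO))+16\,\cost(\XO)$.
\end{proof}

\mainTheorem*

\begin{proof}
Run Algorithm~\ref{alg:search} with $k=9+\lceil27/\varepsilon\rceil$ and the list of
Algorithm~\ref{alg:list}. The weights are computed only once and have polynomial bit length. By
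Lemmas~\ref{lem:feasible} and~\ref{lem:list}, the running time is $n^{O(1/\varepsilon^2)}$ and
the output $\XC$ is feasible.

Let $\ALG=\cost(\XC)$. We may assume $\ALG\ge1$, as otherwise $\XC$ is optimal. Let $\XO$ be an
optimal feasible clustering. It has at most $n$ clusters, each a union of supernodes. When the
algorithm stops, every member of $\XL(\XC)$ has gain at most $\frac1{kn}$, so
Lemma~\ref{lem:list} gives
\[
\gain_\XC(C)\le\frac1{kn}+\frac{D(C)}{6k}\qquad\text{for every }C\in\XO .
\]
By Lemmas~\ref{lem:two} and~\ref{lem:error},
\[
\ALG\le2\,\OPT+\frac1k+\frac8k(\ALG+\OPT)\le2\,\OPT+\frac9k(\ALG+\OPT).
\]
Rearranging yields $\ALG\le\bigl(2+\frac{27}{k-9}\bigr)\OPT\le(2+\varepsilon)\OPT$. For
$\varepsilon=\frac14$, the factor is $\frac94=\frac{16}7-\frac1{28}$.
\end{proof}

\begin{thebibliography}{FKKT25}
\small

\bibitem[Adr26]{Adriaens}
F.~Adriaens. CKR partitions and lower bounds for constrained correlation clustering and
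variants. arXiv:2608.08291, 2026.

\bibitem[AK26]{AK}
S.~Azizeddin and E.~Kipouridis. Correlation clustering beyond the integrality gap of the cluster
LP. arXiv:2612.40007.

\bibitem[AKK99]{AKK}
S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances
of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 58(1):193--210, 1999.

\bibitem[AKV26]{AKV}
S.~Azizeddin, E.~Kipouridis, and N.~Varma. Constrained correlation clustering: Towards
optimality. arXiv:2608.05700, 2026.

\bibitem[Bar15]{Barman}
S.~Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version
of Carath\'eodory's theorem. In \emph{STOC}, 2015.

\bibitem[BBC04]{BBC}
N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Mach. Learn.},
56(1--3):89--113, 2004.

\bibitem[CCL+24]{CCL}
N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster linear
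program for correlation clustering. In \emph{STOC}, 2024. Revised version: arXiv:2404.17509.

\bibitem[CLN22]{CLN}
V.~Cohen-Addad, E.~Lee, and A.~Newman. Correlation clustering with Sherali--Adams. In
\emph{FOCS}, 2022.

\bibitem[CLP+24]{CLPTYZ}
V.~Cohen-Addad, D.~R. Lolck, M.~Pilipczuk, M.~Thorup, S.~Yan, and H.~Zhang. Combinatorial
correlation clustering. In \emph{STOC}, 2024.

\bibitem[CMSY15]{CMSY}
S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev. Near optimal LP rounding algorithm for
correlation clustering on complete and complete $k$-partite graphs. In \emph{STOC}, 2015.

\bibitem[CX26a]{CXhard}
Y.~Cao and Y.~Xu. Cluster deletion is as hard to approximate as vertex cover.
arXiv:2608.04883, 2026.

\bibitem[CX26b]{CX}
Y.~Cao and Y.~Xu. Optimal approximation for constrained correlation clustering via repulsion.
arXiv:2611.04784, 2026.

\bibitem[FKKT25]{FKKT}
N.~Fischer, E.~Kipouridis, J.~Klausen, and M.~Thorup. A faster algorithm for constrained
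correlation clustering. In \emph{STACS}, 2025.

\bibitem[Fuj80]{Fujishige}
S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector.
\emph{Math. Oper. Res.}, 5(2):186--196, 1980.

\bibitem[GS26]{GS}
D.~Garc\'ia-Soriano and A.~Schohn. Approximate dual separation for the cluster LP: a
1.387-approximation for correlation clustering. arXiv:2607.27829, 2026.

\bibitem[HR70]{HR}
P.~L. Hammer and A.~A. Rubin. Some remarks on quadratic programming with 0--1 variables.
\emph{Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle}, 4:67--79, 1970.

\bibitem[KKV25]{KKV}
A.~Kalavas, E.~Kipouridis, and N.~Varma. Towards better-than-2 approximation for constrained
correlation clustering. In \emph{ICML}, 2025.

\bibitem[KTK80]{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic
programming. \emph{USSR Comput. Math. Math. Phys.}, 20(5):223--228, 1980.

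\bibitem[ST14]{ST}
S.~Sintos and P.~Tsaparas. Using strong triadic closure to characterize ties in social networks.
In \emph{KDD}, 2014.

\bibitem[Vel22]{Veldt22}
N.~Veldt. Correlation clustering via strong triadic closure labeling: Fast approximation
algorithms and practical lower bounds. In \emph{ICML}, 2022.

\bibitem[Vel26]{Veldt26}
N.~Veldt. A simple and fast $(3+\varepsilon)$-approximation for constrained correlation
clustering. In \emph{SOSA}, 2026.

\bibitem[vZW09]{vZW}
A.~van Zuylen and D.~P. Williamson. Deterministic pivoting algorithms for constrained ranking and
clustering problems. \emph{Math. Oper. Res.}, 34(3):594--620, 2009.

\end{thebibliography}
\end{document}
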